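# FAST FLOWS FROM MANY SOURCES ARE HARD TO FIND

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask how well the maximum latency of a flow in a congested network can be approximated when there are several sources. Suppose that latencies are polynomials of fixed degree $p\ge1$ with nonnegative coefficients, and let $\Delta$ be the total demand divided by the smallest demand. With a single sink, a Nash equilibrium is within a factor $O(1+\log\Delta)$ of optimal. We prove a matching $\Omega(\log\Delta)$ NP-hardness of approximation, even for acyclic networks with unit demands in which every arc has latency $\ell(x)=x$. With several sinks, the threshold is $\Theta(\Delta^{p/(p+1)})$, and an equilibrium attains it again. In terms of the number $n$ of nodes it is $\Theta(n)$, attained by a bottleneck flow. For linear latencies, a factor $n^{1-\varepsilon}$ is NP-hard already with a single sink, or with two commodities. For one source and one sink, we deduce $\Omega(\log p)$-hardness for large $p$, and we show that optimal flows can be arbitrarily unfair when latencies are quadratic.

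*Key words and phrases.* Maximum Latency, Hardness of Approximation, Selfish Routing, Price of Anarchy, Multicommodity Flows.

## 1. INTRODUCTION

An evacuation plan is judged by its slowest route. Correa, Schulz, and Stier-Moses (2007) studied this objective for static flows with load-dependent delays. They proved that it is NP-hard to optimize, but that with one source and one sink, selfish routing comes within a factor that depends only on the class of latency functions. Evacuees, however, rarely start from the same place. For several sources, the guarantee of Correa et al. grows linearly with the ratio of the total demand to the smallest one, and they showed that equilibria can indeed be far from optimal.

A central planner is not restricted to equilibria and might hope for a constant factor all the same. We show that this is impossible unless P = NP. For polynomial latencies of fixed degree, the best guarantee that an efficient algorithm can give in terms of the demand ratio is, up to a constant, the one that selfish users achieve on their own.

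**The Model.** An instance consists of a directed graph with $n$ nodes and arc set $A$, and of $k$ commodities. Commodity $i$ sends $d_i>0$ units from $s_i$ to $t_i$ and may split them arbitrarily among paths. We write $d:=\sum_i d_i$ and call $\Delta:=d/\min_i d_i$ the *demand ratio*. If all demands are equal, then $\Delta=k$.

Arc $a$ has a nonnegative, nondecreasing, continuous latency $\ell_a(f_a)$, where $f_a$ is its total flow. Polynomial latencies always have nonnegative coefficients, and *linear* means of degree at most one. A path $P$ has latency $\ell_P(f):=\sum_{a\in P}\ell_a(f_a)$. Let $L_i(f)$ be the largest latency of a path used by commodity $i$, and let $L(f):=\max_i L_i(f)$. The *maximum latency problem* asks for a feasible flow minimizing $L$. Such a flow is a *min-max flow*, and OPT denotes its value.

In a *Nash equilibrium*, every commodity uses only paths that are shortest under the current latencies. A *bottleneck flow* minimizes the largest latency of a used arc.

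**Main Results.** Table 1 lists our bounds for linear latencies. The central result is the logarithmic lower bound for a single sink. It holds when all demands equal 1 and all latencies equal $\ell(x)=x$. With these latencies and only one source, an equilibrium is exactly optimal (Correa et al. 2007, Section 5), so the difficulty comes entirely from having many sources.

TABLE 1. Approximation factors for linear latencies. Here $c>0$ is an absolute constant and $\varepsilon>0$ is arbitrary.

| | Nash equilibrium achieves | bottleneck flow achieves | NP-hard |
|---|---|---|---|
| single sink | $\frac43(1+\ln\Delta)$, Thm. 5.1 | $n-1$ | $c\ln\Delta$ and $n^{1-\varepsilon}$, Thm. 4.3 |
| two commodities | $O(\sqrt\Delta)$, Thm. 5.2 | $n-1$ | $\Delta^{1/2-\varepsilon}$ and $n^{1-\varepsilon}$, Thm. 3.3 |
| general | $O(\sqrt\Delta)$, Thm. 5.2 | $n-1$ | $c\sqrt\Delta$ and $cn$, Thm. 3.2 |

For fixed degree $p$, the first row changes only in its constants, and $\Delta^{p/(p+1)}$ replaces $\sqrt\Delta$ in the last. In the hard instances, $\Delta$ grows with the input; we make no hardness claim for bounded $\Delta$.

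Two further results concern one source and one sink. Corollary 4.4 rules out an approximation factor that is independent of the degree. Proposition 6.1 settles the entry left open in Table 3 of Correa et al. (2007): the unfairness of min-max flows is unbounded for every degree $p\ge2$.

**Related Work.** The closest work is that of Correa et al. (2007). They proved weak NP-hardness for linear latencies, and noted that a theorem of Köhler and Skutella (2005) gives APX-hardness for arbitrary latencies or explicit capacities. Their Theorem 5.2 bounds the loss at equilibrium by $O(\Delta)$ for fixed degree. Their Proposition 5.3 uses geometrically growing demands to exhibit a loss of $\Omega(n)$ with a single sink, and we borrow this device. We know of no earlier published superconstant hardness of approximation for the problem.

Weitz (2001) had shown that equilibria can be arbitrarily bad with two commodities. Lin et al. (2011) showed that the loss can be exponential in $n$. Their inapproximability results, like those of Roughgarden (2006), concern a different task, namely choosing a subnetwork with a good equilibrium. For one commodity, Liu et al. (2020) obtained a factor $1/\varepsilon$ by giving up an $\varepsilon$ fraction of the demand. Giving up a constant fraction of each commodity does not evade Table 1, because rescaling changes polynomial latencies by a constant factor. Ben-Ameur et al. (2026) proved strong NP-hardness for a variant with queueing delays and a separate deadline for each commodity.

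Our reductions use several known ideas. Gabow, Maheshwari, and Osterweil (1976) encoded satisfiability by paths that avoid forbidden pairs. Guruswami et al. (2003) amplified the two disjoint paths problem by taking many copies. Lemma 4.1 combines the conflict graphs of Feige et al. (1996) with amplification by expander walks, as in Alon et al. (1995). The new ingredient in Section 4 is to sort the flow by the time it has spent in the network, and to test each age class with a conflict graph of a different strength.

## 2. AN EXAMPLE

We begin with the gadget behind our main reductions. A *strand* is a directed path whose arcs are alternately *ordinary* and *contested*, beginning and ending with an ordinary arc. To *put two strands in conflict*, we give each of them a new contested arc. We then add a new source that has no entering arcs and has exactly two leaving arcs, which go to the tails of these two contested arcs. The head of each contested arc also gets an *exit arc*, by which flow can leave the strand.

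A contested arc is the only arc leaving its tail. Consequently:

> (∗) In every feasible flow, one of the two contested arcs of a conflict carries at least half the demand of the conflict's source.

For an illustration, take nodes $v_0,\dots,v_T$ and join $v_{r-1}$ to $v_r$ by two strands in conflict. Contested arcs have latency $x$, and all other arcs have latency 0. Each conflict source sends one unit to a node $t'$, at which all exit arcs end. A light commodity sends $1/T$ units from $v_0$ to $v_T$. Thus $\Delta=T^2+1$.

At equilibrium, each conflict source uses a contested arc of latency at least $1/2$, and its other contested arc can be no faster. The light commodity therefore has latency at least $T/2$, which is about $\sqrt\Delta/2$. A planner can instead reserve one strand of each pair for the light commodity and send the heavy flow over the other. Then no used path has latency above 1.

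Here it is obvious which strands to reserve. Our reductions make that choice hard.

## 3. COMPUTATIONAL COMPLEXITY WITH SEVERAL SINKS

We use the following form of the PCP theorem.

**Theorem 3.1** (Feige 1998). *There is a constant $\rho>0$ with the following property. Consider formulas in which every clause has three literals on distinct variables and every variable occurs in five clauses. It is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\rho$ fraction of the clauses.*

We call these YES- and NO-formulas, and write $M$ for the number of clauses.

**Theorem 3.2.** *For every integer $p\ge1$ there is $c_p>0$ such that the maximum latency problem is NP-hard to approximate within $c_p\max\{n,\Delta^{p/(p+1)}\}$. This holds for acyclic networks with two sinks in which every arc has latency $x^p$.*

*Proof.* Take nodes $v_0,\dots,v_M$ and $t'$. Join $v_{r-1}$ to $v_r$ by three strands, one for each literal of clause $r$. Put any two strands with complementary literals in conflict. Every conflict source sends one unit to $t'$, and all exit arcs end at $t'$. A light commodity sends $\sigma:=1/\lceil M^{1/p}\rceil$ units from $v_0$ to $v_M$.

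A strand takes part in at most four conflicts, so it has at most nine arcs. Hence $n=O(M)$ and $\Delta=O(M^{1+1/p})$.

Given a satisfying assignment, reserve the strand of one true literal in each clause, and route the light commodity along the reserved strands. No two of them are in conflict. Each conflict source can therefore use a contested arc of an unreserved strand and leave by its exit arc. These paths are arc-disjoint and have latency 3. The light commodity has latency at most $9M\sigma^p\le9$. Thus $\mathrm{OPT}\le9$.

Now take a NO-formula and any feasible flow. Call a strand *clear* if each of its contested arcs carries less than $1/2$. By (∗), no two clear strands have complementary literals, so one assignment makes all their literals true. At least $\rho M$ clauses therefore have no clear strand. Every $v_0$-$v_M$-path traverses a whole strand of every clause, which gives $\mathrm{OPT}\ge\rho M2^{-p}$. ∎

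For linear latencies, two commodities suffice for almost the same bound.

**Theorem 3.3.** *For every $\varepsilon>0$, the maximum latency problem is NP-hard to approximate within $\max\{n^{1-\varepsilon},\Delta^{1/2-\varepsilon}\}$, even with two commodities and latency $x$ on every arc.*

*Proof.* It is NP-complete to decide whether a digraph $H$ has a $u$-$v$-path and a $u'$-$v'$-path that are arc-disjoint (Fortune, Hopcroft, and Wyllie 1980). Let $H$ have $m$ arcs and no isolated nodes. Take $T$ copies of $H$ and two new nodes $s,t$. Add arcs $(s,u)$ and $(v,t)$ for every copy. Also add a *connector* from the node $v'$ of each copy to the node $u'$ of the next.

The heavy commodity sends $T$ units from $s$ to $t$. The light commodity sends $1/T$ units from the first $u'$ to the last $v'$. Then $n=O(Tm)$ and $\Delta=T^2+1$.

If the disjoint paths exist, send one heavy unit through each copy along the first path, and send the light commodity along the copies of the second. This gives $\mathrm{OPT}\le m+2$.

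Otherwise, let $P$ be any path of the light commodity. It contains all connectors, and a $u'$-$v'$-path in each copy. Every heavy path uses a connector or contains a $u$-$v$-path inside one copy, so it shares an arc with $P$. Hence $\ell_P(f)=\sum_{a\in P}f_a\ge T$ for every feasible flow $f$. The gap is $T/(m+2)$, and it remains to take for $T$ a sufficiently large fixed power of $m+2$. ∎

## 4. COMPUTATIONAL COMPLEXITY WITH A SINGLE SINK

With a common sink, light flow can follow heavy flow through an exit arc, and the reduction of Theorem 3.2 breaks down. We therefore use $T$ stages, and let the exits of each stage lead into the next, where demands are larger.

To obtain a gap of order $\log\Delta$, we can let demands grow only by a constant factor per stage. But if all the flow from earlier stages then shared one strand, it would pay a constant per stage even for a YES-formula. So we separate it by age and give each age class its own type of strand. This creates a second difficulty: for a NO-formula, each type offers another chance to cross a stage quickly. We make these chances summable by giving older flow a more demanding test. Older flow is so light that it can afford the longer strands.

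A *conflict system* consists of *options*, divided into *groups*, and a set of conflicting pairs of options. A set of options is *independent* if it contains no conflicting pair. By taking disjoint copies of the formula, we may assume that $M$ is a square.

**Lemma 4.1.** *There is an integer constant $Q\ge2$ such that, given a formula and $J\ge1$, one can construct conflict systems $S_1,\dots,S_J$ in time polynomial in $M$ and $Q^J$, with the following properties.*

*(i) All systems have the same number $W\le MQ^J$ of groups. In $S_j$, each group has at most $Q^j$ options, and each option is in at most $Q^j$ conflicts.*

*(ii) For a YES-formula, each $S_j$ has an independent set that meets every group.*

*(iii) For a NO-formula, every independent set of $S_j$ meets at most $3^{-j}W$ groups.*

*Proof.* We use two facts about expanders (Hoory, Linial, and Wigderson 2006, Section 8 and Theorem 3.6). First, for every $\lambda>0$ there is a constant $g$ such that, for every square $M$, one can efficiently construct a $g$-regular multigraph on $M$ vertices whose nontrivial normalized eigenvalues have absolute value at most $\lambda$. A power of the Margulis graph will do. Second, in such a graph, the fraction of $m$-step walks that stay inside a given set of density $\beta$ is at most $(\beta+\lambda)^m$.

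Place such a graph on the clauses, with $\lambda=\rho/2$, and fix an integer $\theta$ with $(1-\rho/2)^\theta\le1/3$. The groups of $S_j$ are the $Mg^{\theta j}$ walks with $\theta j$ steps. An option selects one literal from the clause at each position of the walk, with no two selected literals complementary. Two options conflict if they contain complementary literals.

A group has at most $3^{\theta j+1}$ options. A clause lies on at most $(\theta j+1)g^{\theta j}$ walks, so an option is in at most $5(\theta j+1)^2g^{\theta j}3^{\theta j+1}$ conflicts. Both numbers are at most $Q^j$ for a suitable constant $Q\ge g^\theta$.

Selecting true literals of a satisfying assignment proves (ii). Conversely, the literals of an independent set are all true under some assignment, and each group met by the set is a walk through satisfied clauses. For a NO-formula, the fraction of such walks is at most $(1-\rho/2)^{\theta j}\le3^{-j}$.

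Finally, replace $S_j$ by $g^{\theta(J-j)}$ disjoint copies of itself. This preserves these properties and gives every system $W=Mg^{\theta J}$ groups. ∎

We now construct the network for a given number $T\ge1$ of stages. Put
$$B:=20Q^3,\qquad a_1:=1,\qquad a_{j+1}:=2^{a_j},$$
and let $J$ be the largest index with $a_J\le T$. Note that $a_j\ge j$, so $J\le T$. Since the $a_j$ grow like a tower, $Q^{3J}=O(1+\log T)$.

The network has $W$ *lanes*, and in each $S_j$ we identify the groups with the lanes. Every lane has its own *hubs* $v_0,\dots,v_T$. Its hub $v_0$ is a source of demand 1, and its hub $v_T$ has an arc to the sink. For $r=1,\dots,T$, stage $r$ is built as follows.

- Every lane gets a *toll node* $z_r$, which is a source of demand $B^r$, and an arc $(v_{r-1},z_r)$. The only arc leaving $z_r$ is the *toll arc* $(z_r,v_r)$, with latency $x/B^r$.
- For every $j\le J$ and every option of $S_j$, a strand of *type* $j$ joins $v_{r-1}$ to $v_r$ in the lane of that option. Its exit arcs end at the node $z_r$ of that lane.
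- For every conflicting pair of $S_j$, the two corresponding strands of stage $r$ are put in conflict. The source has demand $h_{r,j}:=B^r(2Q^2)^{-j}$, and both contested arcs have latency $x/h_{r,j}$.

All other arcs have latency 0. The network is acyclic, and a path that has entered a lane stays in it until it reaches the sink.

In stage $r$, a lane has at most $Q^{2j}$ contested arcs of type $j$. The total demand that can join it in this stage, including that of its toll node, is therefore at most
$$B^r+\sum_{j}Q^{2j}h_{r,j}\le2B^r. \tag{1}$$
Thus $d\le4WB^T$. Every demand is at least $(2Q^2)^{-J}$, so
$$\Delta\le d\,(2Q^2)^J\le4W(2Q^2B)^T,\qquad n=O(TMQ^{3J}). \tag{2}$$

**Lemma 4.2.** *For a YES-formula, $\mathrm{OPT}\le4$. For a NO-formula, $\mathrm{OPT}\ge T/4$.*

*Proof.* Consider a YES-formula. For each $j$, fix an independent set of $S_j$ with one option in each group, and reserve the corresponding strands in all stages.

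Every conflict source sends its demand over a contested arc of an unreserved strand, then over the exit arc, and then over the toll arc. No other flow will use that contested arc, so it has latency 1. A toll arc will carry only flow that joins the lane in its own stage, so it has latency at most 2 by (1). Every path thus reaches its first hub with latency at most 3.

Say that flow whose first hub is $v_b$ has *age* $r-b$ in stage $r>b$. It crosses that stage on the reserved strand of its lane whose type $j$ satisfies $a_j\le r-b<a_{j+1}$. By (1), a reserved strand of type $j$ in stage $r$ carries at most
$$\sum_{b\le r-a_j}2B^b\le4B^{r-a_j}.$$
It has at most $Q^j$ contested arcs, so its latency is at most
$$Q^j\cdot\frac{4B^{r-a_j}}{h_{r,j}}=4(2Q^3)^jB^{-a_j}.$$
A path uses reserved strands of type $j$ in at most $a_{j+1}=2^{a_j}$ stages. As $a_j\ge j$, its latency after the first hub is at most
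$$4\sum_{j\ge1}(2Q^3)^j\Big(\frac2B\Big)^{a_j}\le4\sum_{j\ge1}\Big(\frac{4Q^3}{B}\Big)^j=4\sum_{j\ge1}5^{-j}=1.$$
Hence $\mathrm{OPT}\le4$.

Now consider a NO-formula and any feasible flow. Call a strand *clear* if each of its contested arcs has latency less than $1/2$. By (∗), the clear strands of type $j$ in a given stage form an independent set of $S_j$. By Lemma 4.1(iii), at most $\sum_j3^{-j}W\le W/2$ lanes have a clear strand of any type in that stage. By averaging, some lane has at least $T/2$ stages without a clear strand.

A path crosses such a stage either along a whole strand, at latency at least $1/2$, or through the toll arc, at latency at least 1. Every path from the source $v_0$ of this lane to the sink thus has latency at least $T/4$. ∎

**Theorem 4.3.** *Consider the maximum latency problem in acyclic networks with a single sink.*

*(a) There is a constant $c>0$ such that it is NP-hard to approximate within $c\ln k=c\ln\Delta$ when all $k$ sources have demand 1 and every arc has latency $x$.*

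*(b) For every $\varepsilon>0$, it is NP-hard to approximate within $n^{1-\varepsilon}$ when demands are arbitrary and latencies have the form $q_ax$.*

*Proof.* For (b), let $T$ be a sufficiently large fixed power of $M$. All numbers in the construction have $O(T)$ bits, and $n=O(MT\log T)$ by (2). The gap $T/16$ exceeds $n^{1-\varepsilon}$ for large $M$.

For (a), let $T:=\lceil\ln M\rceil$. Multiply all demands by $(2Q^2)^J$ and divide all slopes by the same number. This leaves OPT unchanged. The slopes now satisfy $0\le q_a\le1$, and the demands are integers whose sum $k$ is $M^{O(1)}$ by (2). Replace the demand $h$ of each source by $h$ new unit sources, joined to it by arcs of latency 0.

Let $n'$ be the resulting number of nodes, and put $\Lambda:=n'k$. Replace each arc $a$ by a path of $\lfloor\Lambda q_a\rfloor+1$ arcs of latency $x$. The network still has polynomial size. No arc carries more than $k$ units, so a path that had latency $y$ now has latency between $\Lambda y$ and $\Lambda y+n'k=\Lambda(y+1)$.

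The two cases of Lemma 4.2 become $\mathrm{OPT}\le5\Lambda$ and $\mathrm{OPT}\ge T\Lambda/4$. Since $\ln k=O(T)$, the claim follows. ∎

Adding a super-source, as in Corollary 5.4 of Correa et al. (2007), transfers the construction to a single commodity.

**Corollary 4.4.** *Consider the maximum latency problem with one source and one sink.*

*(a) With linear latencies and explicit arc capacities, it is NP-hard to approximate within $n^{1-\varepsilon}$ for every $\varepsilon>0$.*

*(b) There is $c>0$ such that, for every sufficiently large fixed $p$, it is NP-hard to approximate within $c\ln p$ with polynomial latencies of degree at most $p$ and no capacities.*

*Proof.* Add a source $s$ of demand $d$, with an arc to each former source $s_i$. For (a), give this arc latency 0 and capacity $d_i$, and apply Theorem 4.3(b).

For (b), give it latency $(x/d_i)^p$. Let $T$ be the largest integer with $64T(2Q^2B)^T\le p$, so that $T=\Theta(\log p)$. For a YES-formula, Lemma 4.2 gives $\mathrm{OPT}\le5$.

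For a NO-formula, consider a feasible flow with $L(f)\le T$. Arc $(s,s_i)$ carries at most $T^{1/p}d_i\le(1+T/p)d_i$. The total shortfall of the former sources equals their total excess, which is at most $Td/p$. Call $s_i$ *starved* if it receives less than $d_i/2$ from $s$. By (2), at most $2T\Delta/p\le W/8$ sources are starved. Each source belongs to or feeds at most two lanes. So at least $3W/4$ lanes are *intact*, meaning that they involve no starved source.

Now call a strand clear if each of its contested arcs has latency less than $1/4$. In each stage, the clear strands of type $j$ in intact lanes form an independent set. Hence at least $W/4$ intact lanes have no clear strand in that stage. Their toll arcs have latency at least $1/2$, so crossing the stage in one of them costs at least $1/4$. Some intact lane has at least $T/4$ such stages, and its hub $v_0$ receives positive flow. Therefore $L(f)\ge T/16$, and so $\mathrm{OPT}\ge T/16$. ∎

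## 5. PRICE OF ANARCHY RESULTS

We now show that equilibria match the lower bounds of Theorems 3.2 and 4.3(a) in terms of $\Delta$. For a class $\mathcal L$ of latency functions, let $\beta\ge0$ be the least number such that
$$x\,\ell(y)\le x\,\ell(x)+\beta\,y\,\ell(y)\qquad\text{for all }\ell\in\mathcal L\text{ and }x,y\ge0. \tag{3}$$
Assume that $\beta<1$, and put $\alpha:=1/(1-\beta)$. The total latency $\sum_af_a\ell_a(f_a)$ of an equilibrium is at most $\alpha$ times that of any feasible flow. Moreover, $\alpha=4/3$ for linear functions, and $\alpha=\Theta(p/\ln p)$ for polynomials of degree $p\ge2$ (Roughgarden 2003; Correa, Schulz, and Stier-Moses 2004).

Theorem 5.2 of Correa et al. (2007) states that $L_i(f)\le\alpha\,(d/d_i)\,\mathrm{OPT}$ at equilibrium. With a single sink, the dependence on $d/d_i$ is only logarithmic.

**Theorem 5.1.** *Let $f$ be a Nash equilibrium of a single-sink instance with latencies in $\mathcal L$. Then, for every commodity $i$,*
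$$L_i(f)\le\alpha\Big(1+\ln\frac d{d_i}\Big)\mathrm{OPT}.$$

*Proof.* Delete the nodes that cannot reach the sink, and let $\pi(v)$ be the distance from $v$ to the sink under the latencies $\ell_a(f_a)$. For $a=(v,w)$ we have $\pi(v)-\pi(w)\le\ell_a(f_a)$, with equality if $f_a>0$. Number the commodities so that $\pi_i:=\pi(s_i)=L_i(f)$ is nondecreasing, and put
$$\pi_0:=0,\qquad D_j:=\sum_{i\ge j}d_i,\qquad m_j:=\frac1{D_j}\sum_{i\ge j}d_i\pi_i.$$

Fix $j$, and let $\varphi(v):=\max\{\pi(v)-\pi_{j-1},0\}$. For $a=(v,w)$, choose $\omega_a\in[0,1]$ such that $\omega_a\ell_a(f_a)=\max\{\varphi(v)-\varphi(w),0\}$. The function $\varphi$ does not increase along arcs used by $f$, and it vanishes at the sink and at the sources $s_i$ with $i<j$. Hence
$$X:=D_j(m_j-\pi_{j-1})=\sum_id_i\varphi(s_i)=\sum_a\omega_af_a\ell_a(f_a).$$
Let $g$ be the part of a min-max flow that belongs to the commodities $i\ge j$. Summing the decreases of $\varphi$ along its paths and applying (3), we get
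$$X\le\sum_a\omega_ag_a\ell_a(f_a)\le\sum_ag_a\ell_a(g_a)+\beta X\le D_j\,\mathrm{OPT}+\beta X.$$
Thus $m_j-\pi_{j-1}\le\alpha\,\mathrm{OPT}$ for all $j$. In particular, $m_1\le\alpha\,\mathrm{OPT}$. For $j<k$,
$$m_{j+1}-m_j=\frac{d_j}{D_j}(m_{j+1}-\pi_j)\le\alpha\,\mathrm{OPT}\cdot\ln\frac{D_j}{D_{j+1}}.$$
Adding these inequalities gives $\pi_i\le m_i\le\alpha(1+\ln(d/D_i))\,\mathrm{OPT}$. Finally, $D_i\ge d_i$. ∎

**Theorem 5.2.** *Let $f$ be a Nash equilibrium of a multicommodity instance whose latencies are polynomials of degree at most $p$. Then, for every commodity $i$,*
$$L_i(f)\le2\Big(\frac{\alpha d}{d_i}\Big)^{p/(p+1)}\mathrm{OPT}.$$

*Proof.* For every $\mu\ge1$,
$$x\,\ell(y)\le\mu^px\,\ell(x)+y\,\ell(y)/\mu.$$
Indeed, the first term suffices if $y\le\mu x$, and the second suffices otherwise. Let $g$ be the part of a min-max flow that belongs to commodity $i$. Under $f$, every $s_i$-$t_i$-path has latency at least $L_i(f)$. Therefore
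$$d_iL_i(f)\le\sum_ag_a\ell_a(f_a)\le\mu^pd_i\,\mathrm{OPT}+\frac{\alpha d}{\mu}\,\mathrm{OPT}.$$
Choose $\mu=(\alpha d/d_i)^{1/(p+1)}$. ∎

In terms of $n$, equilibria can be exponentially bad, but bottleneck flows cannot. No arc used by a min-max flow has latency above OPT. The same then holds for a bottleneck flow, whose maximum latency is consequently at most $(n-1)\,\mathrm{OPT}$. Correa et al. (2007, Section 6) showed that bottleneck flows can be arbitrarily far from optimal. By Theorem 3.2, their worst-case guarantee is nevertheless the best possible in terms of $n$, up to a constant.

It remains to check that these guarantees survive finite precision.

**Corollary 5.3.** *For polynomial latencies of fixed degree $p$, the maximum latency problem can be approximated in polynomial time within $O(\min\{n,\Delta^{p/(p+1)}\})$, and within $O(1+\log\Delta)$ if there is a single sink.*

*Proof.* An equilibrium $f$ minimizes the convex function $\Phi(f)=\sum_a\int_0^{f_a}\ell_a(x)\,dx$ (Beckmann, McGuire, and Winsten 1956). A bottleneck flow is obtained from $|A|$ convex programs (Correa et al. 2007, Theorem 6.1). For linear latencies these are convex quadratic and linear programs, which can be solved exactly in polynomial time. For higher degree, they can be solved up to an additive error $\eta$ in time polynomial in the input size and $\log(1/\eta)$.

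If every commodity has a path whose latency is identically zero, the problem is trivial. Otherwise, every feasible flow puts at least $\min_id_i/|A|$ on some arc with a nonzero latency function. This gives a positive lower bound on OPT with polynomially many bits. Taking $\eta$ below this bound settles the case of the bottleneck flow.

For the equilibrium, let $\tilde f$ be a feasible flow with $\Phi(\tilde f)\le\Phi(f)+\eta$, and let $\kappa>0$ be a common Lipschitz constant of the latencies on $[0,d]$. Then
$$\eta\ge\sum_a\ell_a(f_a)(\tilde f_a-f_a)+\frac1{2\kappa}\sum_a\big(\ell_a(\tilde f_a)-\ell_a(f_a)\big)^2.$$
The first sum equals the sum of the nonnegative terms $\tilde f_P(\ell_P(f)-L_i(f))$ over all commodities $i$ and their paths $P$. So the average latency of commodity $i$ under $\tilde f$ is at most $L_i(f)+\eta/d_i+n\sqrt{2\kappa\eta}$. This is at most $L_i(f)+\mathrm{OPT}$ for an $\eta$ with polynomially many bits.

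In each commodity, discard the paths whose latency exceeds twice the average, and scale up the rest by a factor of at most 2 to restore the demand. The resulting flow has maximum latency at most $2^{p+1}(L(f)+\mathrm{OPT})$. Now apply Theorems 5.1 and 5.2. ∎

## 6. FAIRNESS

The *unfairness* of an $s$-$t$-flow is the largest ratio between the latencies of two used paths. For linear latencies, Correa et al. (2007) proved that some min-max flow has unfairness 1. For degree $p\ge2$, they gave a lower bound of $2^p$ and left the upper bound open. No such bound exists. Our example rescales the one in their Figure 4 and inserts a middle arc, which turns it into the network of Braess (1968).

**Proposition 6.1.** *For every $\varepsilon\in(0,1/3)$ there is a four-node instance with one source, one sink, and latencies of degree at most 2 whose unique min-max flow has unfairness greater than $1/(3\varepsilon)$.*

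*Proof.* Send one unit from $s$ to $t$, with latencies
$$\ell_{su}(x)=\ell_{vt}(x)=\varepsilon x^2,\qquad\ell_{ut}(x)=\ell_{sv}(x)=1+\varepsilon(1+\varepsilon)x^2,\qquad\ell_{uv}(x)=2x.$$
Let $y$ and $y'$ be the flows on the paths $sut$ and $svt$. By symmetry, assume that $y\ge y'$. If $y=0$, then $L(f)>2$. Otherwise the path $sut$ is used, and
$$L(f)\ge1+\varepsilon\big[(1-y')^2+(1+\varepsilon)y^2\big]\ge1+\varepsilon\big[(1-y)^2+(1+\varepsilon)y^2\big]\ge1+\frac{\varepsilon(1+\varepsilon)}{2+\varepsilon}.$$
Equality requires $y=y'=1/(2+\varepsilon)$. For these values, the path $suvt$ carries $\varepsilon/(2+\varepsilon)>0$ units and has latency less than $3\varepsilon<1$. So equality does hold, and this flow is the unique optimum. Its other two paths have latency greater than 1. ∎

## 7. CONCLUSION

For polynomial latencies of fixed degree, and assuming P ≠ NP, the approximability of the maximum latency problem in terms of the demand ratio is now known up to constant factors. It is logarithmic with one sink and of order $\Delta^{p/(p+1)}$ with two or more, and in both cases an equilibrium attains it. In terms of the number of nodes, a bottleneck flow is optimal up to a constant for general instances.

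We have not determined the leading constants. It also remains to decide whether a factor $o(n)$ is possible with a single sink or with two commodities, and how much a planner can gain over the equilibrium when $\Delta$ is fixed.
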